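# Tracking treatment effect heterogeneity when the estimate decides the treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for online heterogeneous treatment effect (HTE) estimation require every unit to have a fixed minimum chance of receiving either treatment. A decision maker who acts on the estimates need not provide this overlap. We study the closed-loop problem, in which the treatment probability is a fixed function of the reported effect, so the learner can gain overlap only by distorting the number on which it is scored. For every monotone symmetric decision rule, we determine the dimension-free minimax dynamic regret up to universal constants. With $T$ rounds and path length $P_T$, the greedy rule gives $\Theta(T^{2/3}(1+P_T)^{1/3})$. Softer rules give every exponent of $T$ between $1/2$ and $2/3$, and misspecification can change the exponent. Our method, SCOUT, attains these rates without knowing $P_T$ and without logarithmic factors, provided that the evolution of the environment is fixed in advance. This condition cannot be dropped. If the population reacts to past outcomes, then under the greedy rule no learner has sublinear regret for all $P_T=o(T)$.

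**Keywords** Heterogeneous treatment effects · Evolving environments · Overlap · Dynamic regret

## 1 Introduction

HTE estimates are used to decide who receives a drug, an advertisement or a recommendation, and in such applications the effects change over time. Qin et al. (2024) formulated the resulting online estimation problem. Their method ETHOS has dynamic regret $O(\sqrt{T(1+P_T)})$ against every comparator sequence, without knowing its path length $P_T$. They note that the current estimate may be used to set the treatment probability. They also assume that this probability stays in $(\varepsilon,1-\varepsilon)$, and the constant in their bound is of order $1/\varepsilon$.

These two features are in tension. A provider who shows an advertisement whenever its estimated effect is positive has $\varepsilon=0$. If the estimate is accurate and positive, no control outcomes are seen, and a later change in the effect can go unnoticed. The learner can restore overlap by understating the effect, but the understated number is then its estimate. We therefore ask: *how well can an evolving effect be tracked when the estimate is the learner's only means of influencing the treatment?*

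The answer depends on the decision rule through one function $\omega(r)$, the overlap that can be bought for an average loss of $r$ per round. The minimax dynamic regret is of order $T\rho$, where

$$\rho^2\,\omega(\rho)=\frac{1+P_T}{T}.$$

Shrinking an estimate by a fraction $s$ costs about $s^2$ in a well-specified model and about $s$ otherwise, so the two cases have different functions $\omega$. If the treatment probability is $(1+\hat\tau)/2$ for a reported effect $\hat\tau$, the respective rates are $T^{3/5}(1+P_T)^{2/5}$ and $T^{2/3}(1+P_T)^{1/3}$.

The main difficulty is that $P_T$ is unknown. An ensemble like ETHOS can try all learning rates on the same data. It cannot try all amounts of distortion, because it would pay for the largest. SCOUT runs its expensive levels on a few random blocks, and keeps a level running only while its measured gains cover its cost.

We make three contributions. First, we formulate closed-loop HTE tracking and give an efficient method that adapts to $P_T$ for every decision rule in our class (Theorem 5). Second, we prove a matching lower bound for every such rule, which holds even if $P_T$ is known (Theorem 6). Third, we show that a reactive population prevents this adaptation, even when the path of the effect is fixed in advance (Theorem 7).

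Section 2 reviews earlier work and Sect. 3 states the problem. Sections 4 and 5 give the method and its analysis. Section 6 works out examples, and Sect. 7 concludes.

## 2 Related work

The closest work is Qin et al. (2024), which builds on Zinkevich (2003) and Zhang et al. (2018). We keep its loss and its regret, and we remove its overlap assumption.

Simchi-Levi and Wang (2023), Sahu and Wells (2026) and Gu et al. (2026) study trade-offs between assignment regret and estimation accuracy. Sahu and Wells allow the arm means to drift with known Hölder smoothness. In these works the experimenter chooses treatments separately from the estimates it reports. Predictions that affect their own data are studied in performative prediction (Perdomo et al., 2020) and in decision markets (Othman & Sandholm, 2010). We know of no tracking rates for our problem in either literature.

A static rate of $T^{2/3}$ is familiar when feedback must be paid for (Cesa-Bianchi et al., 2006). Minasyan et al. (2021) study interval regret for estimating a vector sequence with paid queries. Adapting to unknown non-stationarity under limited feedback is harder. The parameter-free bounds of Zhao et al. (2021) for bandit convex optimization grow as $\sqrt{1+P_T}$. For multi-armed bandits, Marinov and Zimmert (2021) rule out optimal adaptation to the number of switches against adaptive adversaries. Qian and Wei (2026) obtain optimal static and dynamic regret together for deterministic oblivious losses. Zhang (2026) addresses all numbers of switches at once against oblivious adversaries, up to logarithmic factors. The importance of obliviousness is thus known for bandits. Those results do not cover our setting, where the comparator moves continuously and the price of information is an arbitrary curve set by the decision rule.

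We borrow several ideas. Algorithm 1 combines gradient descent with $(\mathcal A,\mathcal B)$-Prod (Even-Dar et al., 2008; Sani et al., 2014). Our labels use rejection sampling, as in off-policy evaluation (Dudík et al., 2012). Randomly scheduled exploration blocks appear in Auer et al. (2019) and Wei and Luo (2021). Financing exploration from gains is in the spirit of Qian and Wei (2026).

## 3 Problem setup

A unit has covariates $x\in\mathcal X\subset\mathbb R^d$ and potential outcomes $Y(1),Y(-1)$. In round $t$ these have joint law $\mathcal D_t$, and the effect is $\tau_t(x)=\mathbb E[Y_t(1)-Y_t(-1)\mid x_t=x]$. We estimate it by $\langle\theta,x\rangle$ with $\theta\in\Theta$, absorbing any feature map into $x$. The learner knows $T\ge2$, the *instance* $(\mathcal X,\Theta)$, and a *decision rule* $g:[-1,1]\to[0,1]$. In each round:

1. The learner submits $\theta_t\in\Theta$, possibly at random.
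2. A fresh unit is drawn from $\mathcal D_t$. An independent coin gives $w_t=1$ with probability $q_t=g(\langle\theta_t,x_t\rangle)$, and $w_t=-1$ otherwise.
3. The learner sees $x_t$, $w_t$ and $y_t=Y_t(w_t)$. It can compute the probability $p_t$ of the treatment received.

The loss is $f_t(\theta)=\frac12\mathbb E_{x\sim\mathcal D_t}(\langle\theta,x\rangle-\tau_t(x))^2$. For a fixed sequence $u_1,\dots,u_T\in\Theta$, put

$$\mathbf{Reg}_T(u)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 .$$

We call the problem *well specified* if $f_t(u_t)=0$ for all $t$.

**Assumption 1** (*Boundedness*) $\Theta$ is closed and convex and contains $0$. We have $|Y_t(\pm1)|\le1$, and $\|x\|_2\le2$, $\|\theta\|_2\le2$ and $|\langle\theta,x\rangle|\le1$ on $\mathcal X\times\Theta$.

**Assumption 2** (*Decision rule*) $g$ is nondecreasing and $g(-h)=1-g(h)$.

**Assumption 3** (*Oblivious evolution*) The laws $\mathcal D_1,\dots,\mathcal D_T$ are arbitrary but fixed before round 1.

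Assumption 1 gives $0\le f_t\le9/2$ and puts no limit on $d$. Assumption 2 admits the greedy rule, which treats when the estimate is positive and tosses a fair coin when it is zero. Assumption 3 allows the population and the baseline outcomes to change in every round. It is in force everywhere except in Theorem 7 and Remark 2.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which in particular do not depend on $g$.

## 4 Proposed method

Submitting $(1-s)\theta$ in place of $\theta$ guarantees each treatment a probability of at least

$$\psi(s)=1-g(1-s),\qquad 0\le s\le1 .$$

The prediction moves by at most $s$, so

$$f_t((1-s)\theta)\le f_t(\theta)+3s,\qquad f_t((1-s)\theta)\le2f_t(\theta)+s^2. \tag{1}$$

We therefore price shrinkage at $s^\nu$, with $\nu=1$ in general and $\nu=2$ for well-specified problems. A budget of $r$ per round pays for shrinking by $s$ with probability $\min\{1,r/s^\nu\}$.

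**Definition 1** (*Overlap curve*) For $0<r\le1$, let

$$\omega(r)=\omega_\nu(r)=\sup_{0<s\le1}\psi(s)\min\{1,r/s^\nu\}.$$

The function $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing, so $\omega$ is continuous. Since $\psi(1)=1/2$, we have $r/2\le\omega(r)\le1/2$. Hence $r^2\omega(r)$ increases continuously from $0$ to $1/2$.

**Levels.** Let $r_0$ solve $r_0^2\omega(r_0)=1/T$, and let $J=\lfloor\log_2(1/r_0)\rfloor\le\frac12\log_2T$. For $0\le j\le J$, set

$$r_j=2^jr_0,\qquad \bar\omega_j=\frac{\omega(r_j)}2,\qquad \eta_j=\frac{r_j\bar\omega_j}8,\qquad L_j=\Big\lfloor\frac1{\eta_jr_j}\Big\rfloor,\qquad \beta_j=j4^{-j}.$$

Choose $s_j\in(0,1]$ such that $\pi_j=\min\{1,r_j/s_j^\nu\}$ satisfies $\pi_j\psi(s_j)\ge\bar\omega_j$. Put $\psi_j=\bar\omega_j/\pi_j\le\psi(s_j)$.

**Labels.** In each round some levels are *active*. Every level tosses an independent coin $C_t^j\sim\mathrm{Bernoulli}(\pi_j)$. The learner shrinks its estimate by

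$$S_t=\max\{s_j:\ j\text{ is active and }C_t^j=1\},\qquad \max\emptyset=0 .$$

After seeing the example, it draws $V_t$ uniformly from $[0,p_t]$. Each active level receives the label and surrogate loss

$$z_t^j=\frac{C_t^j\,w_ty_t}{\bar\omega_j}\,\mathbf 1\{V_t\le\psi_j\},\qquad \hat f_t^j(\theta)=\tfrac12\langle\theta,x_t\rangle^2-z_t^j\langle\theta,x_t\rangle. \tag{2}$$

The usual label $w_ty_t/p_t$ depends on the submitted estimate. The thinning in (2) removes this dependence, so the activity of one level does not alter the data of another.

**Proposition 1** *The process can be realized with independent uniform variables $\xi_t\in[0,1]$ so that, almost surely, whenever level $j$ is active,*

$$z_t^j=\frac{C_t^j}{\bar\omega_j}\Big(Y_t(1)\mathbf 1\{\xi_t\le\psi_j\}-Y_t(-1)\mathbf 1\{\xi_t\ge1-\psi_j\}\Big). \tag{3}$$

*Define $z_t^j$ by (3) in all rounds. Then $\mathbb E[z_t^j\mid x_t]=\tau_t(x_t)$, and*

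$$|z_t^j|\le1/\bar\omega_j,\qquad \mathbb E(z_t^j)^2\le2/\bar\omega_j,\qquad \mathbb E(1+|z_t^j|)^2\le5/\bar\omega_j .$$

*Proof* Let $w_t=1$ exactly when $\xi_t\le q_t$. Let $V_t=\xi_t$ if $w_t=1$ and $V_t=1-\xi_t$ otherwise. This gives $(w_t,V_t)$ the required conditional law. If $C_t^j=0$, both (2) and (3) give zero. If $j$ is active and $C_t^j=1$, then $\psi_j\le q_t\le1-\psi_j$, and the two labels again agree.

The mean follows from $\pi_j\psi_j=\bar\omega_j$. The moment bounds follow from $\mathbb P(z_t^j\ne0)\le2\bar\omega_j$ and $\bar\omega_j\le1/4$. □

Our basic routine tries to improve a given sequence of estimates on an interval $I$, while risking only a stake $\kappa$.

**Algorithm 1** $\mathrm{Mix}(a,z,\eta,\kappa)$

> **Input:** estimates $a_t$ and labels $z_t$ arriving online, step size $\eta$, stake $\kappa\in(0,1]$.
>
> Start with $v=0$ and $W=\kappa$. For each $t\in I$:
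>
> 1. Output $b_t=(1-\lambda_t)a_t+\lambda_tv_t$, where $\lambda_t=W_t/(1+W_t)$.
> 2. Form $\hat f_t$ from $(x_t,z_t)$ as in (2), and set $D_t=\hat f_t(a_t)-\hat f_t(v_t)$.
> 3. Set $W_{t+1}=W_t(1+\eta D_t)$ and $v_{t+1}=\mathrm{Proj}_\Theta[v_t-\eta\nabla\hat f_t(v_t)]$.

**Proposition 2** *Suppose that $\eta(1+|z_t|)\le1/4$ on $I$. For every comparator sequence with path length $P_I$ inside $I$,*

$$\eta\sum_{t\in I}\big(\hat f_t(b_t)-\hat f_t(a_t)\big)\le\kappa, \tag{4}$$

$$\eta\sum_{t\in I}\big(\hat f_t(b_t)-\hat f_t(u_t)\big)\le3+\ln\frac1\kappa+4P_I+6\eta^2\sum_{t\in I}(1+|z_t|)^2. \tag{5}$$

*Proof* We have $|D_t|\le2(1+|z_t|)$, so $|\eta D_t|\le1/2$. Also $1+W_{t+1}=(1+W_t)(1+\eta\lambda_tD_t)$. With $W'$ the final weight, convexity gives

$$\eta\sum\big(\hat f_t(a_t)-\hat f_t(b_t)\big)\ge\eta\sum\lambda_tD_t\ge\ln(1+W')-\kappa .$$

This proves (4). Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\ln W'\ge\ln\kappa+\eta\sum D_t-\eta^2\sum D_t^2$. Therefore

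$$\eta\sum\big(\hat f_t(b_t)-\hat f_t(v_t)\big)\le1+\ln\frac1\kappa+4\eta^2\sum(1+|z_t|)^2 .$$

As $\|\nabla\hat f_t(v_t)\|\le2(1+|z_t|)$, the projected step satisfies

$$\eta\big(\hat f_t(v_t)-\hat f_t(u_t)\big)\le\tfrac12\|v_t-u_t\|^2-\tfrac12\|v_{t+1}-u_t\|^2+2\eta^2(1+|z_t|)^2 .$$

The distance terms sum to at most $2+4P_I$. Adding the last two bounds gives (5). □

Each level $j\ge1$ applies Mix twice. The first application uses the cheap labels $z^0$ and limits the regret of any single block. The second uses the level's own labels and runs only when the level has credit.

**Algorithm 2** SCOUT (Shrinkage and Credits for Overlap Under Tracking)

> Level $0$ is always active and outputs $\theta_t^0=0$.
>
> Level $j\ge1$ cuts $[T]$ into blocks of length $L_j$, the last possibly shorter. It starts with no credits. On each block, with fresh copies of Mix, it does the following.
>
> 1. Receive one credit with probability $\beta_j$. If a credit is now available, spend one and be active on this block.
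> 2. Run $a=\mathrm{Mix}(\theta^{j-1},z^0,\eta_j,4^{-j})$ if $\eta_j\le\bar\omega_0/8$. Otherwise let $a=\theta^{j-1}$.
> 3. If inactive, output $\theta^j_t=a_t$.
> 4. If active, run $b=\mathrm{Mix}(a,z^j,\eta_j,1)$ and output $\theta_t^j=b_t$. At the end of the block, receive $\lfloor(G+1)/4\rfloor$ credits, where $G=\eta_j\sum_t(\hat f_t^j(a_t)-\hat f_t^j(b_t))$.
>
> In round $t$, submit $\theta_t=(1-S_t)\theta_t^J$.

Every call of Mix meets the condition of Proposition 2. By (4) we have $G\ge-1$, so the credits received are nonnegative. A round takes $O(\log T)$ projections, and the method stores $O(\log T)$ vectors.

## 5 Theoretical guarantees

**Definition 2** (*Critical price*) Let $\rho_\nu(T,P)$ be the solution of $\rho^2\omega_\nu(\rho)=(1+P)/T$. If $(1+P)/T>1/2$, let $\rho_\nu(T,P)=1$.

We first show that the credit rule misses little, however the gains are arranged in time.

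**Lemma 3** *Fix nonnegative integers $c_1,\dots,c_N$, and let $B_1,\dots,B_N$ be independent $\mathrm{Bernoulli}(\beta)$ variables. Put $K_1=0$ and*

$$A_n=\mathbf 1\{K_n+B_n>0\},\qquad K_{n+1}=K_n+B_n+A_n(c_n-1).$$

*Then $\sum_nA_n(1-c_n)\le\sum_nB_n$, and for every $M>0$,*

$$\mathbb E\sum_{n=1}^N(1-A_n)\min\{c_n,M\}\le N+M/\beta .$$

*Proof* The first claim says that $K_{N+1}\ge0$, which holds by induction.

Call $n$ *lasting* if $\sum_{i=n}^l(c_i-1)\ge0$ for every $l\in\{n,\dots,N\}$. If $n$ is lasting and $B_n=1$, induction gives $A_l=1$ and $K_{l+1}\ge1+\sum_{i=n}^l(c_i-1)\ge1$ for all $l\ge n$. So the $m$-th lasting index is inactive with probability at most $(1-\beta)^m$. The lasting indices thus contribute at most $M/\beta$.

The first index that is not lasting begins an interval on which $\sum c_i$ is less than the length of the interval. Repeat from the first non-lasting index after that interval, and so on. This covers all non-lasting indices by disjoint intervals, so their values $c_n$ sum to at most $N$. □

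For a sequence $\vartheta$ of estimates, write $F(\vartheta)=\mathbb E\sum_tf_t(\vartheta_t)$. Let $\Pi_j$ be $r_j$ times the expected number of rounds in which level $j$ is active. The next lemma shows that each level nearly pays for itself, and yet tracks as well as if it were always active.

**Lemma 4** *For $1\le j\le J$ and every comparator sequence $u$,*

$$F(\theta^j)+3\Pi_j-F(\theta^{j-1})\lesssim j2^{-j}\,Tr_0, \tag{6}$$

$$F(\theta^j)-F(u)\lesssim Tr_j+P_T/\eta_j. \tag{7}$$

*Proof* Write $\eta,L,\beta$ for $\eta_j,L_j,\beta_j$, and put $k=\bar\omega_j/\bar\omega_0\ge1$. Let the blocks be $I_1,\dots,I_N$, and let $P_{I_n}$ be the path length inside $I_n$. Since $T\eta r_j=4^jk/16$,

$$N\asymp4^jk,\qquad N/\eta\asymp Tr_j,\qquad \eta r_jL\le1,\qquad \eta^2L\le\bar\omega_j/8. \tag{8}$$

Using (3), define $b_t$, the gain $G_n$ and $c_n=\lfloor(G_n+1)/4\rfloor$ on every block, active or not. These quantities depend only on the units, the variables $\xi_t$ and $C_t^i$, and the credit coins of levels below $j$. They are therefore independent of the credit coins of level $j$. Conditionally on them, Lemma 3 applies to the activity indicators $A_n$.

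For $t\in I_n$, the variables $\theta_t^{j-1},a_t,b_t,A_n$ are determined by earlier rounds and the credit coins. By Proposition 1, differences of surrogate losses at these points, or at $u_t$, are conditionally unbiased for the corresponding differences of $f_t$. In particular,

$$\eta\big(F(a)-F(\theta^j)\big)=\mathbb E\sum_nA_nG_n. \tag{9}$$

*Proof of (6).* By (8), $\eta\Pi_j\le\mathbb E\sum_nA_n$. Since $G_n-3\ge4(c_n-1)$, Eq. (9) and Lemma 3 give

$$\eta\big(F(a)-F(\theta^j)-3\Pi_j\big)\ge4\,\mathbb E\sum_nA_n(c_n-1)\ge-4\beta N .$$

By (4), $\eta(F(a)-F(\theta^{j-1}))\le4^{-j}N$. The left side of (6) is thus at most $5j4^{-j}N/\eta\lesssim j2^{-j}Tr_0$.

*Proof of (7).* Let $X_n=\eta\sum_{t\in I_n}(\hat f_t^j(a_t)-\hat f_t^j(u_t))$. We bound $X_n$ in two ways. First, (5) and (8) give

$$X_n\le G_n+U_n,\qquad U_n\ge0,\qquad \mathbb EU_n\le7+4P_{I_n}. \tag{10}$$

Second, we claim that with $M=10jk$,

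$$X_n\le M+U_n',\qquad U_n'\ge0,\qquad \mathbb EU_n'\le4+4P_{I_n}. \tag{11}$$

Suppose that $\eta\le\bar\omega_0/8$. Applying (5) to the call that produces $a$ gives $X_n\le3+j\ln4+4P_{I_n}+Z_n$, where

$$Z_n=6\eta^2\sum_{t\in I_n}(1+|z_t^0|)^2+\eta\sum_{t\in I_n}(z_t^0-z_t^j)\langle a_t-u_t,x_t\rangle .$$

The first part is a sum of independent terms in $[0,1]$ with total mean at most $4k$, so its variance is at most $4k$. The second is a sum of martingale differences with variance at most $32\eta^2L/\bar\omega_0\le4k$. Hence $\mathbb EZ_n\le4k$ and $\mathrm{Var}\,Z_n\le16k$.

Suppose instead that $\eta>\bar\omega_0/8$. Then $r_jk>1$, so $\eta L\le k$. Now let $Z_n=X_n-\eta\sum_{t\in I_n}(f_t(a_t)-f_t(u_t))$. Then $X_n\le9k/2+Z_n$, and $Z_n$ is a sum of martingale differences with variance at most $20\eta^2L/\bar\omega_j\le16k$.

In both cases take $U_n'=4P_{I_n}+(Z_n-\mathbb EZ_n-k)_+$. The inequality $(y-k)_+\le y^2/(4k)$ gives (11).

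Considering $A_n=1$ and $A_n=0$ separately, (10) and (11) yield

$$X_n-A_nG_n\le U_n+U_n'+(1-A_n)\min\{G_n,M\}.$$

Also $\min\{G_n,M\}\le3+4\min\{c_n,M\}$. By (9) and Lemma 3,

$$\eta\big(F(\theta^j)-F(u)\big)=\mathbb E\sum_n(X_n-A_nG_n)\le18N+8P_T+4M/\beta .$$

Finally $M/\beta=10\cdot4^jk\lesssim N$, and (8) gives (7). □

**Theorem 5** *SCOUT with $\nu=1$ satisfies, for every comparator sequence,*

$$\mathbb E\,\mathbf{Reg}_T(u)\lesssim T\rho_1(T,P_T).$$

*SCOUT with $\nu=2$ satisfies $\mathbb E\,\mathbf{Reg}_T(u)\lesssim T\rho_2(T,P_T)$ on every well-specified problem.*

*Proof* Let $\rho=\rho_\nu(T,P_T)\ge r_0$. If $\rho>1/2$, the claim follows from $f_t\le9/2$. Otherwise choose $j\in\{1,\dots,J\}$ with $\rho<r_j\le2\rho$. Then

$$P_T/\eta_j\le16P_T/(\rho\,\omega(\rho))\le16T\rho .$$

Use $\Pi_i\le Tr_i$ for $i\le j$, use (7) at level $j$, and sum (6) over the levels above $j$. Since $\sum_ii2^{-i}=2$,

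$$F(\theta^J)+3\sum_{i=0}^J\Pi_i-F(u)\lesssim T\rho. \tag{12}$$

Because $\pi_is_i^\nu\le r_i$, we have $\mathbb E\sum_tS_t^\nu\le\sum_i\Pi_i$. For $\nu=1$, the first inequality in (1) bounds the expected regret by the left side of (12). For $\nu=2$ we have $F(u)=0$, and the second inequality in (1) bounds it by twice that quantity. □

**Remark 1** Since $\omega(r)\ge r/2$, the regret is $O(T^{2/3}(1+P_T)^{1/3})$ for every rule. The average regret therefore vanishes whenever $P_T=o(T)$. This is the consistency condition of Qin et al. (2024), now without any overlap assumption.

The next theorem shows that both bounds are optimal for each individual rule.

**Theorem 6** *Fix $g$, $T\ge2$, $P\ge0$ and $\nu\in\{1,2\}$. There is an instance on which, for every learner, some oblivious environment and comparator sequence with $P_T\le P$ give*

$$\mathbb E\,\mathbf{Reg}_T(u)\gtrsim T\rho_\nu(T,P).$$

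*For $\nu=2$ the problem can be taken well specified.*

*Proof* Let $r=\rho_\nu(T,P)/128$, $\delta=r^{1/\nu}\le1/8$ and $d=\lfloor\delta^{-2}\rfloor$. In $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, take

$$\mathcal X=\{e_0\pm e_i:1\le i\le d\},\qquad \Theta=[0,1-\delta]\times[-\delta,\delta]^d .$$

Set $(\mu,\gamma)=(5/4,1/4)$ if $\nu=1$, and $(\mu,\gamma)=(1-\delta,\delta)$ if $\nu=2$. In both cases $\gamma\delta\le r$.

*Environment.* Divide time into episodes of length

$$m=\min\Big\{T,\ \max\Big\{1,\Big\lfloor\frac1{864\,\omega(r)\gamma^2}\Big\rfloor\Big\}\Big\},$$

the last possibly shorter. The episodes use the coordinates $i=1,\dots,d$ cyclically, and each has an independent uniform sign $\sigma$. Within an episode, $x_t=e_0+\zeta_te_i$ with independent uniform signs $\zeta_t$, and $\tau_t(x_t)=\mu+\gamma\sigma\zeta_t$. Let $Y_t(1)=1$, and let $Y_t(-1)\in\{\pm1\}$ have conditional mean $1-\tau_t(x_t)\in[-1/2,1/2]$.

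*Comparator.* During each cycle of $d$ episodes, $u_t$ has zeroth coordinate $1-\delta$. Its other coordinates are $\delta$ times the signs of that cycle, with unused coordinates set to zero. For $\nu=2$ this gives $f_t(u_t)=0$.

The comparator moves at most $\lceil T/(md)\rceil-1$ times, each time by at most $2$. If $m=T$, it does not move. Otherwise

$$\frac T{md}\le3456\,T\omega(r)\gamma^2\delta^2\le3456\,Tr^2\omega(r)\le\frac{1+P}4 .$$

So $P_T=0$ if $P\le3$, and $P_T\le(1+P)/2\le P$ if $P>3$.

*One round.* Put $\Delta_t=1-\delta-\theta_{t,0}\ge0$ and $\Delta_t'=\delta-\sigma\theta_{t,i}\ge0$. Since $f_t(\theta)=\frac12(\mu-\theta_0)^2+\frac12(\gamma-\sigma\theta_i)^2$, expanding the squares gives

$$f_t(\theta_t)-f_t(u_t)\ge\big(\Delta_t^\nu+(\Delta_t')^\nu\big)/8. \tag{13}$$

The reported effect is at least $1-s$, where $s=\Delta_t+2\delta$. If $s\le1$, the control probability is at most $\psi(s)\le\omega(r)\max\{1,s^\nu/r\}$ by Definition 1. If $s>1$, it is at most $1\le2\omega(r)s^\nu/r$. As $s^\nu\le2\Delta_t^\nu+8r$, in either case

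$$1-q_t\le18\,\omega(r)\big(1+\Delta_t^\nu/r\big). \tag{14}$$

*One episode.* We show that every full episode has expected regret at least $mr/32$, averaged over the signs. If $\mathbb E\sum\Delta_t^\nu>mr$ on the episode, this follows from (13). Otherwise (14) bounds the expected number of controls by $36m\omega(r)$, and hence by $72m\omega(r)$ given $\sigma=1$.

Only the control outcomes of this episode carry information about $\sigma$. Their success probabilities under the two signs lie in $[1/4,3/4]$ and differ by $\gamma$, so each contributes at most $6\gamma^2$ to the Kullback–Leibler divergence. If $m>1$, the chain rule bounds the divergence between the two laws of the history through this episode by $432m\omega(r)\gamma^2\le1/2$. Pinsker's inequality then gives $\mathbb P(\sigma\theta_{t,i}\le0)\ge1/4$ in every round of the episode. If $m=1$, the same holds because $\theta_t$ is independent of $\sigma$. On this event $(\Delta_t')^\nu\ge r$, and (13) gives the claim.

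Full episodes cover at least $T/2$ rounds, and no round has negative regret. The expected regret is therefore at least $Tr/64$ for some fixed choice of signs. □

We now show that Assumption 3 is needed. Call an environment *reactive* if $\mathcal D_t$ may depend on the examples observed before round $t$. The *$\varepsilon$-greedy rule*, for $0\le\varepsilon\le1/2$, has $g(h)=1-\varepsilon$ for $h>0$.

**Theorem 7** *Consider the $\varepsilon$-greedy rule. Suppose that, on every instance, a learner has expected regret at most $R$ on all well-specified reactive problems with $P_T=0$. Then for every $0\le P\le T-1$ there is a well-specified reactive problem, with $u_1,\dots,u_T$ fixed in advance and $P_T\le P$, on which*

$$\mathbb E\,\mathbf{Reg}_T(u)\gtrsim T\min\Big\{1,\sqrt{\frac{1+P}{R+\varepsilon T}}\Big\}.$$

*Proof* Put $K=1+\lfloor P\rfloor$, $n=8R+\varepsilon T$, $d=\max\{6,\lceil\sqrt{2n/K}\,\rceil\}$ and $\delta=1/(4\sqrt d)$. With $\mathbb B$ the unit ball of $\mathbb R^d$, take $\mathcal X=\{1\}\times\mathbb B$ and $\Theta=[-\frac34,\frac34]\times\frac14\mathbb B$.

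Split time into $K$ blocks, each of length at least $T/(2K)$. Give each block an independent uniform $\sigma\in\{\pm1\}^d$, and set $u_t=(\frac12,\delta\sigma)$ on it. Then $P_T\le P$. At $x=(1,v)$, let $Y(1)=1/2$, and let $Y(-1)\in\{\pm1\}$ have mean $-\delta\langle\sigma,v\rangle$.

Let $Q_t$ be the posterior of the current $\sigma$ before round $t$. It depends only on the control observations in the current block. The environment presents $x_t=(1,v_t)$, where $v_t\in\mathbb B$ is chosen by a fixed rule to satisfy

$$\mathbb E_{Q_t}\langle\sigma,v_t\rangle=0,\qquad \mathbb E_{Q_t}\langle\sigma,v_t\rangle^2=\tfrac12. \tag{15}$$

If no such vector exists, it uses $v_t=0$.

*The drift is invisible.* Averaged over the signs, each control outcome is a fair coin given the past. The history therefore has the same law as in the environment with the same covariate rule, fair control outcomes and constant parameter $(\frac12,0)$. In that environment a nonpositive report costs at least $1/8$. So the expected number of controls is at most $n$. At least half of the blocks have an expected count of at most $2n/K$. Call these blocks *quiet*.

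*A solution of (15) usually exists.* Let $H_t$ be the Kullback–Leibler divergence of $Q_t$ from the uniform law. A control observation increases it, in conditional expectation, by the mutual information between $\sigma$ and the outcome. This is at most $\delta^2\mathbb E_{Q_t}\langle\sigma,v_t\rangle^2\le\delta^2/2$. Hence $\mathbb EH_t\le n/(16dK)$ in a quiet block.

Suppose that (15) has no solution, and let $e$ be a unit vector whose span contains the mean of $Q_t$. Every unit vector $v\perp e$ then has $\mathbb E_{Q_t}\langle\sigma,v\rangle^2<1/2$, since otherwise a multiple of $v$ would solve (15). Because $\|\sigma\|^2=d$, it follows that $\mathbb E_{Q_t}\langle\sigma,e\rangle^2>d/2$.

Under the uniform law $\langle\sigma,e\rangle$ is 1-sub-Gaussian, so $\mathbb E\exp(\langle\sigma,e\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives $H_t\ge d/8-\ln\sqrt2\ge d/16$. By Markov's inequality, in each round of a quiet block this has probability at most $n/(d^2K)\le1/2$.

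*Regret.* When (15) holds, $\tau_t(x_t)$ has posterior variance $\delta^2/2$, so every report has conditional expected loss at least $\delta^2/4$. Quiet blocks contain at least $T/4$ rounds. The expected regret is thus at least $T\delta^2/32=T/(512d)$ for some fixed choice of signs. □

**Remark 2** For the greedy rule and $R=o(T)$, taking $P=R$ gives linear regret. No learner is then consistent for all $P_T=o(T)$, in contrast with Remark 1. A learner with $R\asymp T^{2/3}$ must suffer regret of order at least $\min\{T,\,T^{2/3}\sqrt{1+P}\}$.

## 6 Examples

We evaluate Theorems 5 and 6 for several rules. In Table 1, $\Lambda=(1+P)/T\le1/2$. Each entry is the minimax regret per round, in the worst case over instances, up to universal constants.

**Table 1** Minimax average dynamic regret

| Rule, for $h>0$ | General | Well specified |
|---|---|---|
| Greedy: $g=1$ | $\Lambda^{1/3}$ | $\Lambda^{1/3}$ |
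| $\varepsilon$-greedy: $g=1-\varepsilon$ | $\min\{\sqrt{\Lambda/\varepsilon},\Lambda^{1/3}\}$ | the same |
| Logistic: $g=1/(1+e^{-\ell h})$, $\ell>0$ | $\min\{\sqrt{e^{\ell}\Lambda},\Lambda^{1/3}\}$ | the same |
| Linear: $g=(1+h)/2$ | $\Lambda^{1/3}$ | $\Lambda^{2/5}$ |
| Power: $g=1-(1-h)^\alpha/2$, $\alpha>0$ | $\Lambda^{1/(2+\min\{\alpha,1\})}$ | $\Lambda^{2/(4+\min\{\alpha,2\})}$ |

**Rules with a floor.** For the $\varepsilon$-greedy rule, $\omega_\nu(r)=\max\{\varepsilon,r/2\}$. The bound of Qin et al. (2024) is of order $\sqrt\Lambda/\varepsilon$ per round, which is vacuous once $\varepsilon\le\sqrt\Lambda$. The true dependence is $\varepsilon^{-1/2}$, and it stops growing at $\varepsilon\asymp\Lambda^{1/3}$. A smaller floor does not improve the rate.

**Logistic rules.** Here $\psi(0)\asymp e^{-\ell}$ and $\psi(s)\le e^{-\ell(1-s)}$. For $s\le1/\ell$ this gives $\psi(s)\lesssim e^{-\ell}$. On $[1/\ell,1]$, the function $e^{-\ell(1-s)}/s^2$ is log-convex and is below $2$ at both endpoints, so $\psi(s)\le2s^2$. Hence $\omega_\nu(r)\asymp e^{-\ell}+r$, and the rule behaves like an $\varepsilon$-greedy rule with the same floor.

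**Power rules.** Here $\psi(s)=s^\alpha/2$, so $\omega_\nu(r)=\frac12r^{\min\{\alpha/\nu,1\}}$. If $\alpha<\nu$, the supremum in Definition 1 is attained by shrinking every estimate slightly. If $\alpha>\nu$, it is attained by occasionally reporting zero. For every $\alpha<2$, misspecification changes the exponent. These intermediate rates arise because overlap vanishes only at the edge of the model's range. A fixed rule that becomes deterministic strictly inside the range has the greedy exponent.

## 7 Conclusion

When the reported effect determines the treatment, the learner pays for overlap with estimation error. We determined the resulting minimax dynamic regret for every monotone symmetric rule, with and without correct specification. SCOUT attains it without knowing the path length when the evolution is oblivious, and under the greedy rule no learner can do so for reactive populations.

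The results are theoretical, hold in expectation, and assume a known rule and horizon. The lower bounds let the dimension grow with $T$, as does that of Qin et al. (2024). The rates in fixed dimension remain open, as does the case of a decision rule that itself evolves.
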